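\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz,tcolorbox,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\noise}{\boldsymbol{\eta}}
\newcommand{\den}{\mathcal{D}_{\boldsymbol{\theta}}}
\newcommand{\xs}{\mathbf{x}_{\mathrm{S}}}

\begin{document}
\title{Robustness of Smoothed Unrolling (SMUG)\\ by an Envelope Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks for magnetic resonance imaging (MRI) reconstruction can react strongly to small changes in the measurements. Smoothed unrolling (SMUG) counters this by averaging the denoiser over Gaussian noise at every iteration. Liang \emph{et al.} proved that SMUG is Lipschitz in the measurements, with an explicit constant, whenever the denoiser is bounded. The established proofs of the underlying smoothing estimate either compute the $L^1$ distance between two Gaussians or differentiate a Gaussian convolution. We give a proof that does neither. Cut the Gaussian bell at its peak, pull the halves apart, and fill the gap with a rectangle. The resulting curve lies above both densities being compared, and the area of the rectangle gives the estimate. An induction then yields the full theorem with the original constant. The argument is self-contained, uses no derivatives, and needs no Gaussian integral beyond the total mass. We also show that the constant cannot be lowered in general.
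\end{abstract}

\section{Introduction}

Accelerated MRI recovers an image from incomplete Fourier data. Unrolled networks such as MoDL~\cite{modl} do so by alternating a learned denoiser with a data-consistency step. Learned reconstructors can be unstable under small perturbations~\cite{antun}, which has drawn attention to randomized smoothing (RS), a certified defense for classifiers~\cite{cohen}. Wolf~\cite{wolf} applied RS to a reconstructor as a whole. SMUG applies it to the denoiser within each iteration, and the main theorem of Liang \emph{et al.}~\cite[Theorem~1]{smug} bounds the sensitivity of every iterate.

The substance of that theorem is that Gaussian smoothing makes a bounded map Lipschitz, with a constant independent of the dimension. We know of two established proofs. The one in~\cite{smug}, credited there to~\cite{wolf}, passes to the $L^1$ distance between shifted Gaussians and imports a bound on it from~\cite{lakshmanan}; the computation is written out in~\cite{duchi}. The other, which is the simplest earlier proof we know, bounds the gradient of the smoothed map. It appears in Salman \emph{et al.}~\cite[Lemma~1]{salman} and is refined in~\cite{delattre}.

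Our proof uses the upper envelope of the Gaussian densities centered on a segment. This object is classical. The integral of such an envelope is the Wills functional of convex geometry, in Hadwiger's form~\cite{wills,hadwiger}, and the Shtarkov integral of universal coding~\cite{shtarkov}. Mourtada~\cite{mourtada} connects the two, and our formula~\eqref{eq:mass} is the segment case of his Theorem~1.1. Such envelopes are also used to bound the information leakage of noisy iterative algorithms~\cite{issa}, and the link between maxima of densities and total variation is standard (see~\cite{makur}). We therefore claim neither the smoothing estimate nor the envelope's mass as new. Our contribution is the direct derivation of the first from the second, which we have not seen elsewhere. None of the cited results is used in the proof.

\subsection{Contributions}
\begin{itemize}
\item We prove the smoothing estimate from the area of a rectangle and the triangle inequality.
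\item We deduce the SMUG robustness theorem with the hypotheses and constant of~\cite{smug}, for every regularization parameter.
\item We show by an example that the constant is optimal at every unrolling depth.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} explains the idea and states the results. Section~\ref{sec:compare} compares the proof with the earlier ones, and Section~\ref{sec:end} discusses its scope. Complete proofs are in the appendices.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\subsection{Setup of MRI Reconstruction}
An image $\bx\in\mathbb{C}^N$ is observed through $\by\approx\bA\bx$, where $\bA\in\mathbb{C}^{m\times N}$ may be any matrix. We identify $\mathbb{C}^N$ with $\R^d$, $d=2N$. Vectors carry the Euclidean norm and matrices the induced norm. The denoiser $\den:\R^d\to\R^d$ is any bounded measurable map.

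\subsection{Randomized Smoothing and SMUG}
Fix $\sigma>0$ and let $\noise\sim\mathcal{N}(\mathbf{0},\sigma^2\bI)$ in $\R^d$. As in~\cite{smug}, real and imaginary parts thus each receive noise of variance $\sigma^2$. The smoothed version of a bounded measurable map $f$ is
\begin{equation}\label{eq:rs}
g(\bx)=\E[f(\bx+\noise)]=\int_{\R^d} f\,p_{\bx},
\end{equation}
where $p_{\bx}$ is the density of $\bx+\noise$. We write $\varphi$ for the density of $\mathcal{N}(0,\sigma^2)$ on $\R$. It is even, decreases on $[0,\infty)$, and has peak height $\varphi(0)=1/(\sqrt{2\pi}\sigma)$.

SMUG takes $f=\den$ and a parameter $\lambda>0$. It starts at $\xs^0=\bA^H\by$ and defines $\xs^{n+1}$ as the minimizer of $\|\bA\bx-\by\|^2+\lambda\|\bx-g(\xs^n)\|^2$. By the normal equations,
\begin{equation}\label{eq:smug}
\xs^{n+1}=(\bA^H\bA+\lambda\bI)^{-1}\bigl(\bA^H\by+\lambda g(\xs^n)\bigr).
\end{equation}
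We write $\xs^n(\by)$ for this iterate, which is denoted $\xs^n(\bA^H\by)$ in~\cite{smug}. A change in $\by$ affects both the starting point and every update.

Three questions guide the paper.
\begin{tcolorbox}[left=1.2pt,right=1.2pt,top=1.2pt,bottom=1.2pt]
\textbf{(Q1)}: \emph{Can two values of $g$ be compared without differentiating $g$ or computing a distance between Gaussians?}\\
\textbf{(Q2)}: \emph{Does that comparison give the full robustness theorem?}\\
\textbf{(Q3)}: \emph{Could a more elaborate proof give a smaller constant?}
\end{tcolorbox}

\section{Methodology}
\label{sec:method}

\subsection{Solution to \textbf{(Q1)}: One envelope above both densities}
To compare $g(\bu)$ with $g(\bv)$, we place a single function $P$ above both $p_{\bu}$ and $p_{\bv}$. The differences $P-p_{\bu}$ and $P-p_{\bv}$ are nonnegative, and each has mass $\int P-1$. Hence both $g(\bu)$ and $g(\bv)$ lie within $(\int P-1)\sup\|f\|$ of the same vector $\int fP$.

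\textbf{Fig.~\ref{fig:env}} shows a choice of $P$ whose mass can be read off. The two half bells have total area $1$, so the excess is the rectangle, of area $\|\bu-\bv\|/(\sqrt{2\pi}\sigma)$. In the directions orthogonal to $\bv-\bu$ the two densities have the same factor, so the dimension plays no role.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1,yscale=1.9,domain=0:3,samples=50]
\fill[gray!25] (0,0) rectangle (1.6,1);
\draw (-3,0)--(4.6,0);
\draw[dashed] plot (\x,{exp(-\x*\x/2)});
\draw[dashed] plot ({1.6-\x},{exp(-\x*\x/2)});
\draw[very thick] plot ({-\x},{exp(-\x*\x/2)});
\draw[very thick] plot ({1.6+\x},{exp(-\x*\x/2)});
\draw[very thick] (0,1)--(1.6,1);
\node[below] at (0,0) {$0$};
\node[below] at (1.6,0) {$\ell$};
\node at (-0.55,0.4) {$\frac12$};
\node at (2.15,0.4) {$\frac12$};
\node at (0.8,0.2) {$\ell\varphi(0)$};
\end{tikzpicture}
\caption{Two Gaussian bells with centers $\ell$ apart, and the envelope (bold) that covers them. Its area exceeds $1$ by the shaded rectangle.}
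\label{fig:env}
\end{figure}

\subsection{Answer to \textbf{(Q2)}: The robustness theorem}

\begin{theorem}[Liang \emph{et al.}~\cite{smug}]\label{thm:main}
Let $M=2\sup_{\bx}\|\den(\bx)\|<\infty$, and set
\[
\alpha=\|(\bA^H\bA+\lambda\bI)^{-1}\|,\qquad
q=\frac{\lambda M\alpha}{\sqrt{2\pi}\sigma}.
\]
For all $\by,\bdelta\in\mathbb{C}^m$ and all $n\ge0$,
\begin{equation}\label{eq:main}
\|\xs^n(\by)-\xs^n(\by+\bdelta)\|\le C_n\|\bdelta\|,
\end{equation}
where
\begin{equation}\label{eq:Cn}
C_n=\alpha\|\bA\|\sum_{j=0}^{n-1}q^j+\|\bA\|\,q^n .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Taking $\lambda=1$ and writing the sum as $(1-q^n)/(1-q)$ gives exactly~\cite[Theorem~1]{smug}, whose authors remark that other values of $\lambda$ can be treated too. The form~\eqref{eq:Cn} also covers $q=1$. If $q<1$, then $C_n\to\alpha\|\bA\|/(1-q)$, so the sensitivity stays bounded at all depths.

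\subsection{Answer to \textbf{(Q3)}: The constant is optimal}
The envelope is larger than $\max(p_{\bu},p_{\bv})$, but this costs nothing in the Lipschitz constant.

\begin{proposition}\label{prop:sharp}
Let $a,\lambda,\sigma,M>0$ and $\bA=a\bI$. There is a denoiser with $2\sup_{\bx}\|\den(\bx)\|=M$ such that, for every $n$, no number smaller than $C_n$ can replace it in~\eqref{eq:main}.
\end{proposition}

The example, given in Appendix~\ref{app:sharp}, is the half-space function familiar as the extremal case of RS~\cite{cohen}. It is not needed for Theorem~\ref{thm:main}.

\section{Comparisons}
\label{sec:compare}

\subsection{Baselines}
All three proofs use the isotropy of the noise and the inequality $\|\int F\|\le\int\|F\|$. Our induction over the iterations is the recursion of~\cite{smug}, written compactly. The proofs differ in the remaining steps of the smoothing estimate. Put $\ell=\|\bu-\bv\|$.

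\noindent\textbf{The $L^1$ Proof~\cite{smug,lakshmanan,duchi}:}
This route must estimate $\int|p_{\bu}-p_{\bv}|$. It (i) finds the set on which $p_{\bu}\ge p_{\bv}$, (ii) rewrites the integral as twice a signed integral over that set, (iii) changes variables in each term to reach the probability $\Pr(|\eta_1|\le\ell/2)$, and (iv) bounds this probability. In~\cite{smug}, the last two steps are supplied by a citation.

\noindent\textbf{The Gradient Proof~\cite{salman}:}
This route is stated for scalar functions, but adapts to vector-valued ones with the required constant. It (i) justifies differentiation under the integral in~\eqref{eq:rs}, (ii) differentiates the density to obtain, for each unit vector $\be$,
\begin{equation}\label{eq:stein}
\partial_{\be}g(\bx)=\sigma^{-2}\,\E[f(\bx+\noise)\langle\noise,\be\rangle],
\end{equation}
(iii) evaluates $\E|\eta_1|=\sigma\sqrt{2/\pi}$, and (iv) returns to finite differences by the mean value inequality. It is brief in print when these facts are taken as known.

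\subsection{Behavior of the Envelope Proof}
\noindent\textbf{Steps Required:}
The envelope proof writes down $P$, adds three areas, and applies the triangle inequality. Unlike the $L^1$ proof, it never forms $p_{\bu}-p_{\bv}$, so there is no sign to track and no normal probability to estimate. Unlike the gradient proof, it involves no interchange of limits, derivative, moment, or mean value inequality. Appendix~\ref{app:main} defers nothing to other sources.

\noindent\textbf{Properties of the Noise Used:}
The proof also uses less about the Gaussian than~\eqref{eq:stein} does. Suppose $\noise$ has density $\rho(\|\bw\|)$ with $\rho$ bounded and nonincreasing. In the coordinates of Appendix~\ref{app:main}, write $\bw=(w_1,\bw')$. Let $P$ equal $p_{\bu}$ for $w_1\le0$, equal $p_{\bv}$ for $w_1\ge\ell$, and equal $\rho(\|\bw'\|)$ in between. Then $P\ge p_{\bu},p_{\bv}$, and
\[
\int P=\tfrac12+\ell\kappa+\tfrac12,\qquad
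\kappa=\int_{\R^{d-1}}\rho(\|\bw'\|)\,d\bw'.
\]
The rest of the proof is unchanged, so Theorem~\ref{thm:main} holds with $\kappa$ in place of $1/(\sqrt{2\pi}\sigma)$. This includes noise uniform on a ball. The $L^1$ route can also handle that case, but pointwise differentiation of the density cannot, because the density jumps.

\section{Discussion and Conclusion}
\label{sec:end}
The robustness theorem for SMUG follows from one comparison with an envelope and one induction. In this view, the factor $1/(\sqrt{2\pi}\sigma)$ is the height of a rectangle, and the factor $2$ in $M$ counts the two uses of the envelope. As in~\cite{smug}, the theorem concerns the exact expectation in~\eqref{eq:rs} and does not control Monte Carlo error. Proposition~\ref{prop:sharp} rules out a smaller constant for $\bA=a\bI$, but leaves room for better bounds for particular undersampling operators or trained denoisers.

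\appendices
\section{Proof of Theorem 1}
\label{app:main}

\subsection{Preliminary Lemma}
\begin{lemma}\label{lem:lip}
Let $f:\R^d\to\R^k$ be measurable with $\|f\|\le M/2$ everywhere, and let $g$ be given by~\eqref{eq:rs}. For all $\bu,\bv\in\R^d$,
\[
\|g(\bu)-g(\bv)\|\le\frac{M}{\sqrt{2\pi}\sigma}\,\|\bu-\bv\|.
\]
\end{lemma}

\begin{proof}
Put $\ell=\|\bu-\bv\|$. Choose Cartesian coordinates with $\bu$ at the origin and $\bv=(\ell,0,\dots,0)$. Since the noise is isotropic, $p_{\bu}(\bw)=\varphi(w_1)\psi$ and $p_{\bv}(\bw)=\varphi(w_1-\ell)\psi$, where $\psi=\varphi(w_2)\cdots\varphi(w_d)$. Both densities lie below $P(\bw)=h(w_1)\psi$, where
\[
h(s)=\max_{0\le t\le\ell}\varphi(s-t)=
\begin{cases}
\varphi(s), & s\le0,\\
\varphi(0), & 0\le s\le\ell,\\
\varphi(s-\ell), & s\ge\ell.
\end{cases}
\]
The factor $\psi$ integrates to $1$, so the three pieces give
\begin{equation}\label{eq:mass}
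\int P=\tfrac12+\ell\varphi(0)+\tfrac12 .
\end{equation}
For each $\bx\in\{\bu,\bv\}$ we have $P-p_{\bx}\ge0$, and therefore
\[
\Bigl\|\int fP-g(\bx)\Bigr\|\le\frac M2\int(P-p_{\bx})=\frac M2\,\ell\varphi(0).
\]
By the triangle inequality, $\|g(\bu)-g(\bv)\|\le M\ell\varphi(0)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Let $r_n=\|\xs^n(\by)-\xs^n(\by+\bdelta)\|$, so that $r_0\le\|\bA\|\|\bdelta\|$. Subtract the two instances of~\eqref{eq:smug} and apply Lemma~\ref{lem:lip} to get
\[
r_{n+1}\le\alpha\|\bA\|\|\bdelta\|+q\,r_n .
\]
By~\eqref{eq:Cn}, $C_0=\|\bA\|$ and $C_{n+1}=\alpha\|\bA\|+qC_n$. Hence $r_n\le C_n\|\bdelta\|$ by induction.
\end{proof}

\section{Proof of Proposition 1}
\label{app:sharp}
\begin{proof}
Let $\be_1$ be the first standard basis vector and take $\den(\bx)=\frac M2\operatorname{sign}(\operatorname{Re}x_1)\,\be_1$. For real $t$,
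\[
g(t\be_1)=M\Bigl(\int_0^t\varphi\Bigr)\be_1 .
\]
Here $\alpha=1/(a^2+\lambda)$. For real $s$, \eqref{eq:smug} gives $\xs^n(s\be_1)=t_n(s)\be_1$, where
\[
t_0(s)=as,\qquad
t_{n+1}(s)=\alpha as+\alpha\lambda M\int_0^{t_n(s)}\varphi .
\]
Each $t_n$ is differentiable and vanishes at $0$. Moreover, $t_0'(0)=a$ and $t_{n+1}'(0)=\alpha a+q\,t_n'(0)$, so $t_n'(0)=C_n$. With $\by=\mathbf{0}$ and $\bdelta=s\be_1$, the left side of~\eqref{eq:main} divided by $\|\bdelta\|$ equals $|t_n(s)/s|$, which tends to $C_n$ as $s\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{modl} H.~K. Aggarwal, M.~P. Mani, and M.~Jacob, ``MoDL: Model-based deep learning architecture for inverse problems,'' \emph{IEEE Trans. Med. Imag.}, vol.~38, no.~2, pp.~394--405, 2019.

\bibitem{antun} V.~Antun, F.~Renna, C.~Poon, B.~Adcock, and A.~C. Hansen, ``On instabilities of deep learning in image reconstruction and the potential costs of AI,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~117, no.~48, pp.~30088--30095, 2020.

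\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, ``Certified adversarial robustness via randomized smoothing,'' in \emph{Proc. ICML}, 2019.

\bibitem{wolf} A.~Wolf, ``Making medical image reconstruction adversarially robust,'' report, 2019, as cited in~\cite{smug}.

\bibitem{smug} S.~Liang, V.~H.~M. Nguyen, J.~Jia, I.~Alkhouri, S.~Liu, and S.~Ravishankar, ``Robust MRI reconstruction by smoothed unrolling (SMUG),'' arXiv:2312.07784, 2023.

\bibitem{lakshmanan} H.~Lakshmanan and D.~P. de~Farias, ``Decentralized resource allocation in dynamic networks of agents,'' \emph{SIAM J. Optim.}, vol.~19, no.~2, pp.~911--940, 2008.

\bibitem{duchi} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~22, no.~2, pp.~674--701, 2012; arXiv:1103.4296, Appendix~E.

\bibitem{salman} H.~Salman, G.~Yang, J.~Li, P.~Zhang, H.~Zhang, I.~Razenshteyn, and S.~Bubeck, ``Provably robust deep learning via adversarially trained smoothed classifiers,'' in \emph{Proc. NeurIPS}, 2019; arXiv:1906.04584.

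\bibitem{delattre} B.~Delattre, A.~Araujo, Q.~Barth\'elemy, and A.~Allauzen, ``The Lipschitz-variance-margin tradeoff for enhanced randomized smoothing,'' in \emph{Proc. ICLR}, 2024; arXiv:2309.16883.

\bibitem{wills} J.~M. Wills, ``Zur Gitterpunktanzahl konvexer Mengen,'' \emph{Elem. Math.}, vol.~28, pp.~57--63, 1973.

\bibitem{hadwiger} H.~Hadwiger, ``Das Wills'sche Funktional,'' \emph{Monatsh. Math.}, vol.~79, pp.~213--221, 1975.

\bibitem{shtarkov} Yu.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

\bibitem{issa} I.~Issa, A.~R. Esposito, and M.~Gastpar, ``Generalization error bounds for noisy, iterative algorithms via maximal leakage,'' arXiv:2302.14518, 2023.

\bibitem{makur} A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.
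\end{thebibliography}
\end{document}
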